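# Optimal Prefactors in the Large Deviations of Interacting Particle Systems. Applications to Non Linear Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Del Moral and Guionnet identified the rate function $H_n$ of the $N$-particle filter at time $n$. We ask by what factor the probability of a closed convex set $C$ can exceed $\exp(-N\inf_C H_n)$. For independent samples the factor is at most one.

For uniformly mixing signals we show that its worst value over all times is $\exp(\Theta(\log^2N))$. The lower bound holds for almost every observation record of one homogeneous model with Gaussian observation noise. If the likelihood ratios are also uniformly bounded, the factor is at most polynomial in $N$, uniformly in time, and it is at most 2 for small deviations.

At a fixed horizon, without mixing, we compute the worst factor exactly. For a fixed model with bounded likelihood ratios it is $O(N^{n/2})$, and this exponent cannot be lowered. The upper bounds extend to particle systems with branchings.

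**Keywords:** Large deviations, Interacting particle systems, Filtering, Relative entropy.

**A.M.S. codes:** 60F10, 60G35, 65C35, 93E11.

## 1 Introduction

### 1.1 Background and motivations

A particle filter approximates the conditional law of a Markov signal by the empirical measure of $N$ particles which undergo selections and mutations. Del Moral and Guionnet [9] proved a large deviation principle (LDP) for this measure. Their theorem determines probabilities up to a factor $e^{o(N)}$ at a fixed time. It does not say how many particles are needed before the rate function is informative, or whether this number can be independent of time.

For independent samples there is no such difficulty. By Csiszár's inequality [5], Sanov's upper bound holds on closed convex sets for every $N$, with no additional factor. Our purpose is to find how much of this survives the interaction.

Earlier work follows two directions. On the asymptotic side, the LDP was extended to the strong topology in [6], and moderate deviations were obtained in [13]. On the non-asymptotic side, Del Moral and Rio [12] proved Hoeffding, Bennett and Bernstein inequalities, uniform in time under mixing; see also [11], and [15] for continuous time. Del Moral and Gerber [8] recently obtained bounds on whole trajectories in non compact models. The exponents in these inequalities come from variance and stability estimates, and in general they are not the rate function. Here we keep the exact rate function, bound the remaining factor, and construct examples showing how far the bounds can be improved.

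Several classical ideas are used. The use of Birkhoff's contraction [3] in filtering comes from [2, 16]. We also use the Holley–Stroock perturbation argument [14] and the telescoping decomposition of [7, 10]. Comparisons with gamma laws appear for multinomial relative entropies in [1]. That degenerate minimizers produce powers of $N$ is familiar from Laplace's method [4].

### 1.2 Description of the model; statement of the results

The signal has initial law $\eta_0$ and Feller transitions $K_k$ from $E_{k-1}$ to $E_k$, where the $E_k$ are Polish. The observations are fixed. They enter through bounded continuous likelihoods $G_k>0$. The spaces $\mathbf M_1(E_k)$ of probability measures carry the weak topology. Set
$$\psi_k(\nu)=\frac{G_k\,\nu}{\nu(G_k)},\qquad \phi_{k+1}(\nu)=\psi_k(\nu)K_{k+1},\qquad \omega_k=\log\frac{\sup G_k}{\inf G_k}.$$
The filtering equation is $\eta_k=\phi_k(\eta_{k-1})$. Under hypothesis (H0) of [9], each $\omega_k$ is finite.

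The $N$ particles $\xi_0^i$ are independent with law $\eta_0$. Given the past, the $\xi_k^i$ are independent with law $\phi_k(\eta^N_{k-1})$, where $\eta_k^N=\frac1N\sum_i\delta_{\xi_k^i}$.

Let $I$ denote relative entropy. A flow $(\mu_0,\dots,\mu_n)$ of probability measures has *cost* $s_0+\dots+s_n$, where
$$s_0=I(\mu_0|\eta_0),\qquad s_k=I(\mu_k|\phi_k(\mu_{k-1})).$$
The rate function $H_n(\mu)$ of [9, Theorem 2.7] is the least cost of a flow ending at $\mu$.

Throughout, $C\subset\mathbf M_1(E_n)$ is **closed and convex**. The basic example is a half-space $\{\mu:\mu(f)\le t\}$ with $f$ bounded and continuous. We write $H_n(C)=\inf_CH_n$ and study the prefactor
$$R_n^N(C)=P(\eta_n^N\in C)\,e^{NH_n(C)}.$$
We assume $H_n(C)<\infty$; otherwise the probability is zero, by Proposition 2.3.

Our first result concerns signals satisfying the usual mixing condition.

**(M):** There is $\epsilon\in(0,1)$ such that $K_k(x,\cdot)\ge\epsilon K_k(x',\cdot)$ for all $k,x,x'$.

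**Theorem 1.1**

1. *Under (M) there is $A=A(\epsilon)$ such that, for all likelihoods and all $n,N,C$,*
$$R_n^N(C)\le\exp\big(A\log^2(2N)\big).$$
2. *There are a homogeneous signal on $[0,1]$ satisfying (M), observed through $Y_k=X_k+V_k$ with independent standard Gaussian $V_k$, and a half-space $C$, such that for almost every observation record*
$$\limsup_{n\to\infty}R_n^N(C)\ \ge\ \exp\Big(\frac{1-o(1)}{2\log 2}\,\log^2N\Big)\qquad(N\to\infty).$$

So mixing makes the LDP upper bound uniform in time, but does not give a polynomial prefactor. A polynomial prefactor is restored by the following condition.

**(B):** There is $\omega<\infty$ such that $\omega_k\le\omega$ for all $k$.

In the model of Theorem 1.1, (B) holds for every record if the Gaussian noise is replaced by the Cauchy or bilateral exponential noise of [9, Examples 5 and 6].

**Theorem 1.2** *Assume (M) and (B).*

1. *There is $c=c(\epsilon)>0$ such that $R_n^N(C)\le2$ for all $n,N,C$ satisfying*
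$$\omega e^{5\omega}\min(1,H_n(C))^{1/4}\le c.$$
2. *There are $b$ and $L$, depending only on $(\epsilon,\omega)$, such that $R_n^N(C)\le bN^L$ for all $n,N,C$.*
3. *The degree $L$ cannot be chosen independently of $(\epsilon,\omega)$.*

The last result requires no mixing. Put $e_n(x)=\sum_{j=0}^nx^j/j!$.

**Theorem 1.3**

1. *For every model and all $n,N,C$,*
$$R_n^N(C)\le e_n\big(NH_n(C)\big).\tag{1}$$
*For every $n$, $N$ and $t>0$ there are a half-space $C$ and a sequence of models, with finite $\omega_k$, along which $H_n(C)\to t$ and $R_n^N(C)\to e_n(Nt)$.*
2. *If the $\omega_k$ are finite, then*
$$R_n^N(C)\le\prod_{k=0}^{n-1}\Big(1+\omega_k\sqrt{N/2\pi}\Big).\tag{2}$$
*For every $n\ge1$ and $\delta>0$ there are a finite state model with strictly positive transitions, a half-space $C$ and $c>0$ such that $R_n^N(C)\ge cN^{n/2-\delta}$ for all $N$.*

Let $\Gamma_{n+1}$ be a sum of $n+1$ independent standard exponential variables. Then (1) reads
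$$P(\eta_n^N\in C)\le P\big(\Gamma_{n+1}\ge NH_n(C)\big).$$
This locates the onset of the exponential regime in the worst case. Since $P(\Gamma_{n+1}\ge x)\le4^{n+1}e^{-3x/4}$, the probability is at most $e^{-NH_n(C)/2}$ once $NH_n(C)\ge6(n+1)$. It can exceed $1/2$ when $NH_n(C)$ is close to $n$.

We do not determine the best $A$ in Theorem 1.1 or the best $L$ in Theorem 1.2.

Section 2 proves the upper bounds. Section 3 constructs the examples which give the lower bounds, and ends with the branching scheme of [9].

## 2 Upper Bounds for Interacting Particle Systems

### 2.1 Bounds at a finite horizon

We start with the functional form of Csiszár's inequality.

**Lemma 2.1** *Let $\rho^N$ be the empirical measure of $N$ independent samples from $\rho$. If $F:\mathbf M_1(E)\to[0,\infty]$ is convex and lower semicontinuous, then*
$$E\,e^{-NF(\rho^N)}\le\exp\Big(-N\inf_\mu\{F(\mu)+I(\mu|\rho)\}\Big).$$

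**Proof:** Suppose the left side $Z$ is positive. Let $P'=Z^{-1}e^{-NF(\rho^N)}\rho^{\otimes N}$, and let $\bar\mu=E'\rho^N$ be its common marginal. Superadditivity of entropy and Jensen's inequality give
$$-\log Z=I(P'|\rho^{\otimes N})+NE'F(\rho^N)\ge NI(\bar\mu|\rho)+NF(\bar\mu).\qquad\blacksquare$$

**Lemma 2.2** *If $F\ge0$ is lower semicontinuous, so is $\nu\mapsto\inf_\mu\{F(\mu)+I(\mu|\phi_k(\nu))\}$. Moreover, $H_n(C)$ is attained by a flow.*

**Proof:** The map $\phi_k$ is continuous and $I$ is jointly lower semicontinuous. We also have
$$\mu(B)\log\frac1{\rho(B)}\le I(\mu|\rho)+\log2$$
for Borel sets $B$. Hence a sequence of measures with bounded entropies relative to a tight sequence is tight. Both assertions follow by extracting convergent subsequences. ∎

Given $n$ and $C$, define the cost to go as follows. Let $J_n=0$ on $C$ and $J_n=\infty$ elsewhere, and set
$$J_{k-1}(\nu)=\inf_\mu\{I(\mu|\phi_k(\nu))+J_k(\mu)\}.$$
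We abbreviate $H=H_n(C)$. Then $H=\inf(H_k+J_k)$ for each $k\le n$.

The next proposition will be used three times.

**Proposition 2.3** *Let $1\le m\le n$, $b\ge1$, $\delta\in(0,\infty]$ and $0\le a\le\inf J_{n-1}$. Suppose that $H\le\inf J_{n-m}+\delta$ and that*
$$P(\eta^N_{n-m}\in C')\le b\,e^{-N\min(H_{n-m}(C'),\,\delta)}\tag{3}$$
*for all closed convex $C'$. Then*
$$P(\eta_n^N\in C)\le b\,e^{-Na}P\big(\Gamma_{m+1}\ge N(H-a)\big).$$
*For finite $H$ this says $R_n^N(C)\le b\,e_m(N(H-a))$.*

**Proof:** The function $\rho\mapsto\inf_{\mu\in C}I(\mu|\rho)$ is convex. The map $\phi_n$ sends the segment $[\nu,\nu']$ into the segment $[\phi_n(\nu),\phi_n(\nu')]$. Therefore
$$C_{t_1}=\{J_{n-1}\le a+t_1\}$$
is convex, and it is closed by Lemma 2.2. Lemma 2.1, applied conditionally, gives
$$P(\eta_n^N\in C)\le E\,e^{-NJ_{n-1}(\eta^N_{n-1})}=e^{-Na}\int_0^\infty P(\eta^N_{n-1}\in C_{t_1})\,Ne^{-Nt_1}dt_1 .$$

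Repeat this step for $C_{t_1}$ with $a=0$, and continue. After $m$ steps we have closed convex sets $C_t$, indexed by $t\in[0,\infty)^m$ and increasing in each coordinate. With $|t|=\sum t_i$, they satisfy $J_{n-m}\le a+|t|$ on $C_t$ and
$$P(\eta_n^N\in C)\le e^{-Na}\int P(\eta^N_{n-m}\in C_t)\,N^me^{-N|t|}\,dt.$$

If $C_t$ is not empty, then both $\delta$ and $H_{n-m}(C_t)$ are at least $H-a-|t|$. So (3) gives
$$P(\eta^N_{n-m}\in C_t)\le b\,P\big(\Gamma_1\ge N(H-a-|t|)\big).$$
Integrating in $t$ proves the claim. ∎

**Proof of (1):** For $n=0$ this is Lemma 2.1. For $n\ge1$, take $m=n$, $b=1$, $\delta=\infty$ and $a=0$. Condition (3) is again Lemma 2.1. ∎

**Proof of (2):** Put $D(w)=w-1-\log w\ge0$ and $\kappa_N=N^Ne^{-N}/(N-1)!$. Stirling's formula gives $\kappa_N\le\sqrt{N/2\pi}$ and $\kappa_N\asymp\sqrt N$. By the gamma integral,
$$\kappa_N\int_0^\infty e^{-ND(uz)}\,\frac{du}u=1\qquad(z>0).\tag{4}$$

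Let $z\in[l,r]=[\inf G_k,\sup G_k]$. We have $D(ww')\ge D(w)+D(w')$ when $w$ and $w'$ lie on the same side of 1. Hence the parts $u>1/l$ and $u<1/r$ of (4) are at most $p\,e^{-ND(z/l)}$ and $(1-p)e^{-ND(z/r)}$, where $p=\kappa_N\int_1^\infty e^{-ND(w)}dw/w$. So there is a measure $\pi_k$ of mass $1+\kappa_N\omega_k$ such that
$$1\le\int e^{-ND(u\,\nu(G_k))}\,\pi_k(du)\qquad\text{for every }\nu.\tag{5}$$

Fix $u_0,\dots,u_{n-1}>0$. Let $F_n=J_n$ and
$$F_k(\nu)=D(u_k\nu(G_k))+\inf_\mu\{I(\mu|\phi_{k+1}(\nu))+F_{k+1}(\mu)\}.$$
The expression $I(\mu|\phi_{k+1}(\nu))-\log\nu(G_k)$ is the entropy of $\mu$ relative to the finite measure $(G_k\nu)K_{k+1}$. It is therefore jointly convex in $(\mu,\nu)$. By induction, each $F_k$ is convex and lower semicontinuous, and $F_k\ge J_k$.

Applying Lemma 2.1 at times $n,\dots,0$ gives
$$E\Big[1_C(\eta_n^N)\prod_{k<n}e^{-ND(u_k\eta_k^N(G_k))}\Big]\le e^{-NH}.$$
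Integrate against $\bigotimes_k\pi_k$ and use (5). ∎

### 2.2 Uniform bounds under mixing

Assume (M). Let $d(\mu,\nu)$ be Hilbert's projective distance, that is, the essential oscillation of $\log(d\mu/d\nu)$. It is infinite if the measures are not equivalent. It does not increase when both measures are multiplied by the same nonnegative function and normalized.

Set $\Delta=2\log(1/\epsilon)$ and $\tau=\tanh(\Delta/4)<1$. Condition (M) and Birkhoff's theorem [3, 16] give, for all probability measures $\mu,\nu$,
$$\mu K_k\ge\epsilon\,\nu K_k,\qquad d(\mu K_k,\nu K_k)\le\min\big(\Delta,\tau\,d(\mu,\nu)\big).\tag{6}$$

We show that the cost to go also forgets its starting point. Put
$$\theta=(1-\tau)e^{-\Delta},\qquad o_m=(1+\Delta)(1-\theta)^m.$$

**Lemma 2.4** *We have $\operatorname{osc}J_{n-1}\le\Delta$, and $\operatorname{osc}J_{n-m}\le o_m$ for $1\le m\le n$.*

**Proof:** Let $\mu=f\rho$ and $d=d(\rho,\rho')$, where $\mu,\rho,\rho'$ are probability measures. Then
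$$I(\mu|\rho')\le I(\mu|\rho)+d,\qquad I\Big(\frac{f\rho'}{\rho'(f)}\Big|\rho'\Big)\le e^d\,I(\mu|\rho).\tag{7}$$
The first inequality is immediate, and it gives the bound on $J_{n-1}$. The second follows, as in [14], because its left side equals
$$\frac1{\rho'(f)}\inf_{t>0}\rho'\big(f\log(f/t)-f+t\big),$$
where the integrand is nonnegative.

Number the last $m$ steps $1,\dots,m$. Take a flow of finite cost from $\nu$ into $C$. Write it as $\mu_j=f_j\rho_j$, where $\rho_j$ is the image of the preceding measure under the filtering map, and let $s_j$ be its step costs.

Given another starting point $\nu'$ and $p\in\{1,\dots,m\}$, build a new flow in three stages:

- Before step $p$, follow the filtering equation, at no cost.
- At steps $p\le j<m$, multiply the predicted measure by $f_j$ and normalize.
- At step $m$, move to $\mu_m$.

By (6), the two predicted measures at step $j\ge p$ are within distance $\Delta\tau^{j-p}$. Put $B=e^\Delta-1$, so that $e^{\Delta x}\le1+Bx$ on $[0,1]$. Then (7) gives
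$$J_{n-m}(\nu')\le\sum_{j=p}^{m-1}(1+B\tau^{j-p})s_j+s_m+\Delta\tau^{m-p}.$$

Average this over $p=\min(U,m)$, where $P(U=i)=\theta(1-\theta)^{i-1}$ for $i\ge1$. Since $B\theta=1-\theta-\tau$,
$$B\,E[\tau^{j-U};U\le j]\le(1-\theta)^j=P(U>j).$$
So the averaged coefficient of each $s_j$ is at most 1. The averaged last term is at most $\Delta(1/B+1)(1-\theta)^m\le o_m$. Minimizing over the original flow gives $J_{n-m}(\nu')\le J_{n-m}(\nu)+o_m$. ∎

Since $H\le J_{n-m}(\eta_{n-m})$, we deduce
$$H\le\inf J_{n-m}+o_m.\tag{8}$$
For the same reason, $a=(H-\Delta)_+$ is admissible in Proposition 2.3. Also, by (8), the step costs of an optimal flow satisfy
$$s_0+\dots+s_{n-m}\le o_m\qquad(1\le m\le n).\tag{9}$$

**Proof of Theorem 1.1, part 1:** Let $m\ge1$ be the least integer with $o_m\le1/N$, so that $m=O(\log(2N))$. If $m\le n$, apply Proposition 2.3 with $\delta=1/N$ and $b=e$, for which (3) is trivial. With $a=(H-\Delta)_+$ we get
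$$R_n^N(C)\le e\,e_m(N\Delta)\le e\,(1+N\Delta)^m.$$
If $n<m$, the proof of (1) with this value of $a$ gives $R_n^N(C)\le e_n(N\Delta)$, which is smaller. ∎

### 2.3 Uniformly bounded likelihood ratios

Assume (M) and (B), and fix an optimal flow $(\mu_k)$ for $C$. Write $\rho_0=\eta_0$, $\rho_k=\phi_k(\mu_{k-1})$ and $f_k=d\mu_k/d\rho_k$. By (6), $\epsilon\le K_kf_k\le1/\epsilon$ for $k\ge1$.

Let $\widetilde P$ be the law of the particle system with initial law $\mu_0$ and maps
$$\widetilde\phi_k(\nu)=\frac{f_k\,\phi_k(\nu)}{\phi_k(\nu)(f_k)}.$$
These maps satisfy $\widetilde\phi_k(\mu_{k-1})=\mu_k$. For $1\le k\le n$, set
$$\alpha_k(\nu)=\phi_k(\nu)(f_k)-1,\qquad\beta_k(\nu)=\frac{\nu(G_{k-1})}{\mu_{k-1}(G_{k-1})}-1,$$
$$\ell_k(\nu)=(1+\beta_k(\nu))\,\alpha_k(\nu)=\frac{\nu\big(G_{k-1}K_k(f_k-1)\big)}{\mu_{k-1}(G_{k-1})}.$$
All three vanish at $\mu_{k-1}$, and $\ell_k$ is linear.

**Lemma 2.5** *Let $S=\sum_{k=1}^n\alpha_k(\eta^N_{k-1})\beta_k(\eta^N_{k-1})$. Then $R_n^N(C)\le\widetilde E\,e^{-NS}$.*

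**Proof:** Suppose $p=P(\eta_n^N\in C)>0$. Let $E^C$ denote expectation conditional on this event, and let $\bar\mu_k=E^C\eta_k^N$. Then $\bar\mu_n\in C$ and $\bar\mu_k\le\rho_k/(\epsilon p)$.

The flows $\mu^t=(1-t)\mu+t\bar\mu$ end in $C$. We compute the right derivative of their cost at $t=0$. By convexity and monotone convergence, the derivative of $I(\mu_k^t|\rho_k)$ is
$$\bar\mu_k(\log f_k)-s_k\in[-\infty,\infty).$$

For $k\ge1$, let $r_k=d\phi_k(\bar\mu_{k-1})/d\rho_k$, which takes values in $[\epsilon,1/\epsilon]$. Then
$$\phi_k(\mu^t_{k-1})=\big(1+u_t(r_k-1)\big)\rho_k,\qquad u_t=\frac{t\,\bar\mu_{k-1}(G_{k-1})}{\mu^t_{k-1}(G_{k-1})}.$$
So the $k$-th step cost is
$$I(\mu_k^t|\rho_k)-\mu_k^t\big(\log(1+u_t(r_k-1))\big).$$
Since $\mu_k(r_k-1)=\alpha_k(\bar\mu_{k-1})$, the subtracted term has derivative $\ell_k(\bar\mu_{k-1})$.

By optimality, the total derivative is nonnegative. It follows that $\log f_k\in L^1(\bar\mu_k)$ and
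$$\sum_{k=0}^n\bar\mu_k(\log f_k)-\sum_{k=1}^n\ell_k(\bar\mu_{k-1})\ge H.\tag{10}$$

The density $Z=d\widetilde P/dP$ satisfies
$$\frac1N\log Z=\sum_{k=0}^n\eta_k^N(\log f_k)-\sum_{k=1}^n\log\big(1+\alpha_k(\eta^N_{k-1})\big).$$
As $\log(1+\alpha_k)+\alpha_k\beta_k\le\ell_k$, inequality (10) gives $E^C[\log Z-NS]\ge NH$. By Jensen's inequality,
$$\widetilde E\,e^{-NS}\ge p\,E^C[Ze^{-NS}]\ge p\,e^{NH}.\qquad\blacksquare$$

For $q=1,2$, consider the Orlicz norms
$$[W]_q=\inf\{t>0:\widetilde E\exp(|W/t|^q)\le2\}.$$
They satisfy $[WW']_1\le[W]_2[W']_2$. Below, $c_\epsilon$ denotes constants depending only on $\epsilon$. The next estimate is standard, but we need its constant to be independent of the $f_k$.

**Lemma 2.6** *For $k\le n$ and bounded measurable $v$,*
$$[(\eta_k^N-\mu_k)(v)]_2\le c_\epsilon\,e^\omega\|v\|_\infty/\sqrt N.$$

**Proof:** Let $\widetilde\phi_{j,k}=\widetilde\phi_k\circ\dots\circ\widetilde\phi_{j+1}$. Put $\nu_0=\mu_0$ and $\nu_j=\widetilde\phi_j(\eta^N_{j-1})$. Then
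$$\eta_k^N-\mu_k=\sum_{j=0}^k\big(\widetilde\phi_{j,k}(\eta_j^N)-\widetilde\phi_{j,k}(\nu_j)\big).$$

Let $\widetilde Q_i(x,dz)=G_{i-1}(x)K_i(x,dz)f_i(z)$. We can write $\widetilde\phi_{j,k}(\nu)(v)=\nu(hw)/\nu(h)$, where
$$h=\widetilde Q_{j+1}\cdots\widetilde Q_k1,\qquad w(x)=\widetilde\phi_{j,k}(\delta_x)(v).$$
Conditions (M) and (B) give $\sup h/\inf h\le e^\omega/\epsilon$. The total variation norm of a difference of probability measures is at most twice their distance $d$. Hence (6) gives $\operatorname{osc}w\le c_\epsilon\tau^{k-j}\|v\|_\infty$.

With $\bar w=\nu_j(hw)/\nu_j(h)$, the $j$-th term applied to $v$ equals
$$\frac{(\eta_j^N-\nu_j)\big(h(w-\bar w)\big)}{\eta_j^N(h)}.$$
By Hoeffding's inequality conditional on the past, its norm is at most $c_\epsilon e^\omega\tau^{k-j}\|v\|_\infty/\sqrt N$. Sum over $j$. ∎

**Proof of Theorem 1.2, parts 1 and 2:** By (6) and Pinsker's inequality,
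$$\|K_k(f_k-1)\|_\infty\le\epsilon^{-1}\rho_k(|f_k-1|)\le2\epsilon^{-1}\min(1,s_k)^{1/2}.$$
We also have $|\alpha_k|\le e^\omega|\ell_k|$ and $\|G_{k-1}/\mu_{k-1}(G_{k-1})-1\|_\infty\le\omega e^\omega$. Lemma 2.6 therefore gives
$$[\alpha_k(\eta^N_{k-1})]_2\le\frac{c_\epsilon e^{3\omega}\min(1,s_k)^{1/2}}{\sqrt N},\qquad[\beta_k(\eta^N_{k-1})]_2\le\frac{c_\epsilon\,\omega e^{2\omega}}{\sqrt N}.$$

By (9) and $o_0\ge1$, the number $\min(1,s_k)$ is at most $o_{n-k}$. It is also at most $\min(1,H)$. Since $\sum_mo_m^{1/4}<\infty$, we obtain
$$[NS]_1\le c_\epsilon\,\omega e^{5\omega}\min(1,H)^{1/4}.$$
When the right side is at most 1, Lemma 2.5 gives $R_n^N(C)\le2$. This proves part 1.

For part 2, choose $\delta>0$ with $\omega e^{5\omega}(2\delta)^{1/4}\le c$. Consider a closed convex set at any time. If its rate is at most $2\delta$, part 1 applies. Otherwise, by part 1 of Theorem 1.1, its probability is at most
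$$e^{A\log^2(2N)-2N\delta}\le b\,e^{-N\delta}$$
for some $b=b(\epsilon,\omega)\ge2$. So (3) holds at all times with these $b$ and $\delta$.

Choose $L\ge1$ with $o_L\le\delta$. For $n\ge L$, (8) and Proposition 2.3 give $R_n^N(C)\le b\,e_L(N\Delta)$. For $n<L$ we already know that $R_n^N(C)\le e_n(N\Delta)$. ∎

## 3 Applications to Non Linear Filtering: Lower Bounds

### 3.1 Gaussian observations and strong selection

Let $E=[0,1]$, let $\eta_0$ be uniform, and let $Y_k=X_k+V_k$ with standard Gaussian noise. We may take $G_k(x)=\exp(y_kx-x^2/2)$. If $y_k\ge M$, then
$$G_k(x)/G_k(x')\le e^{-(M-1)(x'-x)}\qquad(x<x').\tag{11}$$
We describe a homogeneous Feller kernel by $T(x,z)=K(x,[0,z])$. For $t>0$, consider the half-space
$$C(t)=\{\mu:\mu([0,e^{-t}])=1\}=\{\mu:\mu((x-e^{-t})_+)\le0\}.$$

**Lemma 3.1** *Suppose $T(x,z)\le z/x$ for $x>0$. For fixed $n$, we have $\liminf H_n(C(t))\ge t$ as $\min_{k<n}y_k\to\infty$.*

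**Proof:** Take a sequence of such records, with flows $\mu^{(i)}$ of bounded cost ending in $C(t)$. Along a subsequence, $\mu_k^{(i)}\to\mu_k$ for $k\le n$ and $\psi_k(\mu_k^{(i)})\to\widehat\mu_k$ for $k<n$. Let $r_k$ be the largest point of the support of $\mu_k$.

If $x<x'<r_k$, then $\liminf\mu_k^{(i)}((x',1])>0$. By (11), $\psi_k(\mu_k^{(i)})([0,x])\to0$. Hence $\widehat\mu_k$ is carried by $[r_k,1]$.

We have $I(\mu_0|\eta_0)\ge\log(1/r_0)$ and
$$I(\mu_k|\widehat\mu_{k-1}K)\ge-\log\widehat\mu_{k-1}K([0,r_k])\ge\log(r_{k-1}/r_k).$$
These entropies are finite by lower semicontinuity, so each $r_k$ is positive by induction. Summing, the lower limit of the costs is at least $\log(1/r_n)\ge t$. ∎

Call *greedy* the particle system in which every selection picks the largest particle. For this system put $Z_k=-\log\max_i\xi_k^i$. Then
$$P(Z_k\ge t\mid\text{past})=T(e^{-Z_{k-1}},e^{-t})^N.\tag{12}$$

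**Example 1 (sharpness of (1)).** Let $X_k=X_{k-1}U_k$, with $U_k$ independent and uniform on $[0,1]$. Thus $T(x,z)=\min(z/x,1)$.

Conditioning $\eta_0$ on $[0,e^{-t}]$ and then following the filtering equation costs $t$ and ends in $C(t)$. With Lemma 3.1, this gives $H_n(C(t))\to t$ as $\min_{k<n}y_k\to\infty$.

The particles of each greedy generation are almost surely distinct. By (11) and dominated convergence, the particle filter can be coupled to agree with the greedy system up to time $n$ with probability tending to 1.

By (12), the variables $NZ_0$ and $N(Z_k-Z_{k-1})$ are independent standard exponentials. Hence
$$P(\eta_n^N\in C(t))\to P(\Gamma_{n+1}\ge Nt)=e^{-Nt}e_n(Nt).$$
This completes the proof of Theorem 1.3, part 1. ∎

In this example the cost $t$ can be divided freely among the $n+1$ generations. Mixing forces the share of old generations to decay geometrically, by (9). The next example shows that about $\log N$ generations can still contribute.

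**Example 2 (proof of Theorem 1.1, part 2).** Take $C=C(1)$ and
$$T(x,z)=\min\Big(\frac z{\max(x,1/2)},\ \frac{1+z}2\Big).$$
This kernel is Feller. Its densities lie in $[1/2,2]$, so (M) holds with $\epsilon=1/4$. The law $K(1,\cdot)$ is uniform, and $z\le T(x,z)\le z/x$. Since $(1+z)/2\ge\sqrt z$, we also have
$$T(x,z)\ge\frac z{\max(x,\sqrt z)}\qquad(1/4\le z\le1).\tag{13}$$

*The greedy system.* Start it from any mixture of the laws $K(x,\cdot)$. Put $q_k(t)=e^{Nt}P(Z_k\ge t)$, so that $q_k\ge1$ for all $k$. For $0\le t\le1$, (12) and (13) give
$$q_k(t)\ge E\,e^{N\min(Z_{k-1},\,t/2)}=1+N\int_0^{t/2}q_{k-1}(s)\,ds.$$
Iterating $j$ times,
$$q_k(1)\ge\Lambda_j:=\frac{N^j}{j!\,2^{j(j+1)/2}}\qquad(k\ge j).\tag{14}$$

*The observation record.* Fix $N$, put $j=\lfloor\log_2N\rfloor$, and choose $m>j+1$ with $o_m\le1/N$. We have $Y_k\ge V_k$. So almost every record contains, for every $m$ and $M$, infinitely many runs of $m$ observations above $M$. Choose times $n\to\infty$ along which
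$$M=\min(y_{n-m+1},\dots,y_{n-1})\to\infty.$$

*The rate.* The number $J_{n-m}(\delta_1)$ is the rate of $C$ for the model started from the uniform law at time $n-m+1$. By Lemma 2.4,
$$H_n(C)\ge\inf J_{n-m}\ge J_{n-m}(\delta_1)-1/N.$$
By Lemma 3.1, $\liminf H_n(C)\ge1-1/N$ along the chosen times.

*The probability.* Given the past, each generation is an independent sample from a mixture of the $K(x,\cdot)$, whose density is at most 2. Two of its particles lie within distance $\gamma$ with probability at most $2N^2\gamma$. If no two do, (11) shows that some selection misses the largest particle with probability at most $N^2e^{-(M-1)\gamma}$.

Take $\gamma=M^{-1/2}$. Between times $n-m+1$ and $n$, the filter then agrees with a greedy system with probability tending to 1, uniformly in the earlier history. By (14), $\liminf P(\eta_n^N\in C)\ge e^{-N}\Lambda_j$ along the chosen times.

Combining the two estimates gives $\limsup_nR_n^N(C)\ge\Lambda_j/e$. Finally,
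$$\log\Lambda_j=\frac{\log^2N}{2\log2}-O(\log N\log\log N).\qquad\blacksquare$$

### 3.2 Fixed finite state models

We now keep the model fixed while $N$ grows. The idea is to make the cost very flat in one direction per generation, using Gauss–Laguerre quadrature [17]. For a finite measure $\sigma$ on $(0,\infty)$, write $|\sigma|$ for its mass and $\widehat\sigma(u)=\int e^{-ux}\sigma(dx)$.

**Lemma 3.2** *For each $m\ge1$ there are a finitely supported measure $\lambda_m$ on $(0,\infty)$ and a constant $c_m$ such that $|\lambda_m|\ge2m$ and*
$$u\widehat\lambda_m(u)\le1\quad(u>0),\qquad u\widehat\lambda_m(u)\ge1-c_m(u-1)^{2m}\quad(|u-1|\le1/2).$$

**Proof:** The $m$-point rule has positive nodes $x_i$ and positive weights $w_i$. It integrates polynomials of degree less than $2m$ exactly against $e^{-x}dx$ on $(0,\infty)$. Put $\lambda_m=\sum_iw_ie^{x_i}\delta_{x_i}$. Then
$$|\lambda_m|\ge\sum_{j<2m}\sum_iw_ix_i^j/j!=2m.$$

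Let $p$ be the Hermite interpolant of $f(x)=e^{(1-u)x}$, with each node counted twice. For $x\ge0$,
$$f(x)-p(x)=\frac{(1-u)^{2m}e^{(1-u)\zeta}}{(2m)!}\prod_i(x-x_i)^2$$
for some $0\le\zeta\le x+\max_ix_i$. The integral of the left side against $e^{-x}dx$ is $1/u-\widehat\lambda_m(u)$. It is nonnegative for every $u>0$, and it is $O((u-1)^{2m})$ for $|u-1|\le1/2$. ∎

**Example 3 (sharpness of the exponent in (2)).** Fix $n,m\ge1$. For $k<n$ the space $E_k$ will be a finite subset of $(0,\infty)$, and $G_k(x)=x$.

Let $E_0$ be the support of $\lambda_m$, and let $\eta_0=a_0\lambda_m$ with $a_0=1/|\lambda_m|$. For $1\le k<n$, choose $a_k>0$ and then $m_k>m$ so that
$$|\lambda_m|<x/a_k<|\lambda_{m_k}|\qquad(x\in E_{k-1}).$$
Let $E_k$ be the union of the supports of $\lambda_m$ and $\lambda_{m_k}$. Let $\sigma_{k,x}$ be the convex combination of these two measures with mass $x/a_k$, and set
$$K_k(x,\cdot)=a_k\sigma_{k,x}/x.$$
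Finally let $E_n=\{0,1\}$ and $K_n(x,\{1\})=a_n/x$, where $a_n=\frac12\min E_{n-1}$. All transitions are strictly positive. Take $C=\{\mu:\mu(\{0\})\le0\}$ and put $a=a_0\cdots a_n$.

By construction,
$$\phi_k(\nu)=\frac{a_k\sigma_k}{\nu(G_{k-1})}\quad(1\le k<n),\qquad\phi_n(\nu)(\{1\})=\frac{a_n}{\nu(G_{n-1})}.$$
Here $\sigma_k=\int\sigma_{k,x}\,\nu(dx)$ is a convex combination of $\lambda_m$ and $\lambda_{m_k}$ which depends on $\nu$. Set $\sigma_0=\lambda_m$.

*The rate.* With $z_k=\mu_k(G_k)$, a flow ending in $C$ has cost
$$-\log a+\sum_{k<n}\big(I(\mu_k|\sigma_k)+\log z_k\big).$$
The variational formula for entropy and Lemma 3.2 give
$$I(\mu_k|\sigma_k)\ge-uz_k-\log\widehat\sigma_k(u)\ge-uz_k+\log u.$$
Taking $u=1/z_k$, we obtain $H_n(C)\ge-n-\log a$.

*The probability.* The same regrouping gives
$$P(\eta_n^N\in C)=a^N\int\prod_{k<n}\eta_k^N(G_k)^{-N}\,\sigma_k^{\otimes N}(d\xi_k),$$
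where $\sigma_k$ now depends on $\xi_{k-1}$. By (4),
$$\int\eta_k^N(G_k)^{-N}\sigma_k^{\otimes N}(d\xi_k)=\kappa_Ne^N\int_0^\infty\big(u\widehat\sigma_k(u)\big)^N\frac{du}u.$$
Restrict the last integral to $|u-1|\le c'N^{-1/(2m)}$, with $c'$ small. By Lemma 3.2, the right side is at least $c\,e^NN^{1/2-1/(2m)}$, uniformly in $\xi_{k-1}$ and $N$.

Integrating backwards in time and using the bound on the rate,
$$R_n^N(C)\ge c^nN^{n/2-n/(2m)}.$$
Since $m$ is arbitrary, this completes the proof of Theorem 1.3.

Continue the model after time $n$ with constant likelihoods and transitions independent of the state. It then satisfies (M) and (B). Since $n$ is arbitrary, part 3 of Theorem 1.2 follows. ∎

These likelihoods are of the form considered in [9]. Up to a constant, $G_k$ is the Gaussian likelihood of $y_k=0$ for the sensor $h_k=(2\log(\max G_k/G_k))^{1/2}$.

The abstract part of [9] allows arbitrary continuous maps $\phi_k$. At that level of generality the factor $e^{o(N)}$ cannot be improved.

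**Example 4.** Let $1\ge\delta_N\downarrow0$, and let $\eta_0$ be uniform on $[0,1]$. The compact set $\{I(\cdot|\eta_0)\le1\}$ is disjoint from the compact set of measures supported on at most $j$ points. Let $F_j$ be continuous with values in $[0,1]$, equal to 0 on the first set and to 1 on the second. Put
$$F=\sum_{j\ge1}(\delta_j-\delta_{j+1})F_j.$$
Then $F\le I(\cdot|\eta_0)$ and $F(\eta_0^N)\ge\delta_N$.

Let $\phi_1(\nu)$ be the Bernoulli law with parameter $e^{F(\nu)-2}$, and let $C=\{\mu:\mu(\{0\})\le0\}$. Then $H_1(C)=2$, while $R_1^N(C)\ge e^{N\delta_N}$.

### 3.3 Interacting and branching particle systems

In the scheme of [9, Section 3.5], each of $N_1$ selected particles has $N_2$ independent offspring. The $N_1$ families form a particle filter on $E^{N_2}$, with initial law $\eta_0^{\otimes N_2}$ and
$$\mathbf G_k(\mathbf x)=\frac1{N_2}\sum_jG_k(x^j),\qquad\mathbf K_{k+1}(\mathbf x,\cdot)=\sum_j\frac{G_k(x^j)}{N_2\mathbf G_k(\mathbf x)}\,K_{k+1}(x^j,\cdot)^{\otimes N_2}.$$
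The empirical measure of all the offspring is a continuous affine image of that of the families. Let $H_n^{N_2}$ be the corresponding contraction of the rate function of the families.

**Corollary 3.3** *For the branching scheme, (1) and (2) hold with $N=N_1$ and rate function $H_n^{N_2}$. Inequality (1) is sharp for every $(N_1,N_2)$. The upper bounds of Theorems 1.1 and 1.2 hold under their respective hypotheses, with $\epsilon$ replaced by $\epsilon^{N_2}$.*

**Proof:** Preimages of closed convex sets under continuous affine maps are closed and convex. Passing to families does not increase $\omega_k$, and it preserves (M) with constant $\epsilon^{N_2}$. This gives the upper bounds.

For sharpness, use Example 1. In the proof of Lemma 3.1, the limiting law of a family is carried by $[0,r_k]^{N_2}$. Its reference measure gives this set mass at most $(r_k/r_{k-1})^{N_2}$. Hence $H_n^{N_2}(C(t))\to N_2t$. The greedy system now takes the maximum of $N_1N_2$ offspring, so the probability tends to $P(\Gamma_{n+1}\ge N_1N_2t)$. ∎

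**Remark 3.4** We have used the rate function of [9, Theorem 2.7]. The formulas displayed in Proposition 3.2 and Theorem 3.7 of [9] exchange an infimum and a supremum. They define convex functions, which differ from the true rate functions in general.

For instance, take $E=\{0,1\}$, $\eta_0$ uniform, $K_1$ the identity, and let $G_0(1)/G_0(0)\to\infty$. The value of $H_1$ at the point mass on 0 is at most $\log2$, and its value at the point mass on 1 tends to 0. A flow of bounded cost ending at the uniform law must have $\mu_0(\{0\})\to1$, so its cost is at least $\log2-o(1)$. Thus $H_1$ is not convex when the likelihood ratio is large.
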